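\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lema}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks[2]

\title{The optimal effective sample size of width-based\\
active learning in linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative procedure of Fermin and Lude\~na requests a label with
probability given by the width of the current hypothesis set. Their bound on
the expected number of labels is linear in the number $T$ of candidates. We
find the best possible growth, with its constant, among procedures of this type
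that retain the best approximation forever with probability $1-\delta$. We
consider a fixed, possibly misspecified, linear model of dimension $d$, i.i.d.\
candidates with a known distribution, a regression function with a known bound,
and Gaussian noise with known variance $\sigma^2$. In the sense of the limit
superior the answer is $(1-\delta)(18\sigma^2H^2T^2\log\log T)^{1/3}$, where
$H\le\sqrt d$ is the value of a design problem for the Frobenius norm. The lower
bound holds almost everywhere in an explicit $d$-parameter family through any
regression function. For $\delta<1/4$, order $T^{2/3}$ is necessary at every
regression function, even if the horizon is known.
\end{abstract}

\section{Introduction}

Suppose that candidate points $t_1,t_2,\ldots$ arrive one at a time, and that
at each of them we may pay to observe the label
\begin{equation}\label{model}
y_j=x_0(t_j)+\varepsilon_j .
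\end{equation}
The target is the best approximation $x^*$ of $x_0$, for the quadratic risk
$L$, in a linear space $S$ of dimension $d$.

\citet{FL} adapt to this problem the importance weighted algorithm of
\citet{BDL}. They maintain decreasing hypothesis sets $S_j\subset S$ and
request $y_j$ with probability
\begin{equation}\label{rule}
1\wedge\sup_{x,x'\in S_{j-1}}|x(t_j)-x'(t_j)| .
\end{equation}
The \emph{effective sample size} $N_e(T)$ is the expected number of labels
requested among the first $T$ candidates. For fixed $d$, the leading term of
the bound on $N_e(T)$ in their Section 3.1 is
\begin{equation}\label{old}
2\sqrt2\,\overline r\,\sqrt{d\,L(x^*)}\;T,
\end{equation}
where $\overline r$ is the Birg\'e--Massart index of $S$. The risk $L(x^*)$
includes the noise variance, so this bound does not show that the proportion of
labelled points tends to zero.

We ask how small $N_e(T)$ can be made by the best choice of the sets $S_j$. For
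i.i.d.\ candidates and Gaussian noise, under the assumptions of Section
\ref{prelim}, the answer is given by
\begin{equation}\label{aT}
a_T=\bigl(18\,\sigma^2H^2\,T^2\log\log T\bigr)^{1/3}.
\end{equation}
Here $H\le\sqrt d$ is the smallest Frobenius norm of an importance sampling
covariance matrix. Among procedures that retain $x^*$ with probability at least
$1-\delta$, the minimax value of $\limsup_T N_e(T)/a_T$ is exactly $1-\delta$.
Neither $\overline r$ nor the approximation error $x_0-x^*$ enters this value.

The exponent has a simple explanation. After $N$ labels a confidence set has
width of order $N^{-1/2}$, and by \eqref{rule} this is also the rate at which
$N$ grows. Finding the constant takes more, because the shape of the set decides
where labels are taken, which in turn decides the shapes available later. A
procedure might hope to gain by oversampling some region early on. We show that
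no such gain is possible to first order. The main tool is a fixed point equation
whose solution gives both the optimal sampling density and a family of
regression functions that is least favourable for all allocations of labels at
once.

The lower bound of \citet{BDL} is for classification. Work on active regression
has mostly studied the risk attainable with a given number of labels
\citep[see for example][]{Sugiyama,SM,CP}, without the constraint
\eqref{rule}. Our lower bounds apply to procedures that sample at least as
often as \eqref{rule} prescribes, and we know of no earlier sharp rate for this
class. Several ingredients are classical. The iterated logarithm in sequential
tests and confidence sequences goes back to \citet{Farrell} and
\citet{Robbins}; see \citet{HRMS} for the use of geometric checkpoints. Least
favourable submodels are due to \citet{Stein}, and our construction uses the
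augmented weighted estimator of \citet{RRZ}. The criterion defining $H$ is an
importance sampling analogue of the $\Phi_2$ criterion of \citet{Kiefer}. The
average width of confidence bands for a fixed design is studied by
\citet{Naiman}.

Section \ref{prelim} gives the assumptions and solves the design problem.
Section \ref{iter} states the lower bounds and describes a procedure that
matches them. All proofs are in Section \ref{apen}.

\section{Preliminaries}\label{prelim}

\subsection{Basic assumptions}

The candidates $t_j$ are i.i.d.\ with a known distribution $\mu$ on a Euclidean
space. \citet{FL} draw them without replacement from a finite design; we use an
unlimited pool so that $T$ can tend to infinity. The errors $\varepsilon_j$ are
i.i.d., independent of the candidates, and centred, with known variance
$\sigma^2>0$. The following two conditions are in force throughout.
\begin{description}
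\item[AB] The space $S$ has an $L^2(\mu)$-orthonormal basis
$\phi=(\phi_1,\ldots,\phi_d)^\top$ of bounded functions.
\item[AX] The regression function belongs to
$\mathcal X_B=\{x:\|x\|_\infty<B\}$, where $B$ is known.
\end{description}
We do not assume that $x_0\in S$. For the noise we use one of two conditions,
the second of which implies the first.
\begin{description}
\item[MC] $\E|\varepsilon_j|^r\le\sigma^r r!/2$ for every integer $r\ge3$.
\item[AG] The $\varepsilon_j$ are Gaussian.
\end{description}
The risk is $L(x)=\sigma^2+\|x-x_0\|^2_{L^2(\mu)}$. Thus $x^*$ is the orthogonal
projection of $x_0$ on $S$, and $L(x)-L(x^*)=\|x-x^*\|^2_{L^2(\mu)}$ for
$x\in S$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the
Frobenius norm. Quotients with $\phi(t)$ in the numerator are zero where
$\phi(t)=0$.

\subsection{Sampling schemes}

A \emph{width scheme} produces nonempty closed sets
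$S\supset S_0\supset S_1\supset\cdots$ and functions $p_j$ with values in
$[0,1]$ such that
\[
p_j(t)\ge 1\wedge W_{j-1}(t),\qquad
W_j(t):=\sup_{x,x'\in S_j}|x(t)-x'(t)| .
\]
The scheme is \emph{exact} if equality holds, as in \eqref{rule}. The label
$y_j$ is observed when $w_j=\mathbf 1\{u_j<p_j(t_j)\}$ equals one, where the
$u_j$ are independent uniform variables on $[0,1]$. The set $S_j$ and the
function $p_{j+1}$ may depend in any measurable way on
$(t_i,u_i,w_iy_i)_{i\le j}$ and on independent randomization. We set
\[
N_T=\sum_{j\le T}w_j,\qquad N_e(T)=\E N_T .
\]

For $0<\delta<1$, the scheme is \emph{$\delta$-valid} if
\[
P(x^*\in S_j\text{ for all }j)\ge1-\delta\qquad
\text{for every }x_0\in\mathcal X_B .
\]
Validity asks for no more than consistency. Indeed, if $\hat x_j\in S_{j-1}$ and
$L(\hat x_j)\to L(x^*)$, at any rate, then $\hat x_j\to x^*$, and so $x^*$
belongs to each of the closed nested sets $S_j$. Closing a set does not change
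its width. The definition of a width scheme therefore covers the procedure of
\citet{FL} run on i.i.d.\ candidates, whatever thresholds it uses.

\subsection{Choosing the sampling density}

For a probability density $\nu$ with respect to $\mu$, define
\[
V(\nu)=\int\frac{\phi\phi^\top}{\nu}\,d\mu,\qquad
H=\inf_\nu\|V(\nu)\|_F ,
\]
the infimum being over densities for which the integral is finite. The matrix
$\sigma^2V(\nu)/N$ is the contribution of the noise to the covariance of the
importance weighted coefficient estimates based on $N$ points drawn from $\nu$.
The number $H$ does not depend on the orthonormal basis. Taking $\nu=1$ gives
$H^2\le d$.

\begin{lema}\label{design}
There is a unique positive definite matrix $\Sigma$ such that
\begin{equation}\label{fixed}
\Sigma=\int\frac{\phi\phi^\top}{p_*}\,d\mu,\qquad\text{where}\quad
p_*=(\phi^\top\Sigma\phi)^{1/2}.
\end{equation}
Set $\Gamma=\int p_*\,d\mu$ and $\nu_*=p_*/\Gamma$. Then $\Gamma=\tr\Sigma^2$,
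the density $\nu_*$ attains $H$, and $H^2=\Gamma^3$.
\end{lema}

Equation \eqref{fixed} says that sampling in proportion to $p_*$ produces a
confidence ellipsoid whose width is again proportional to $p_*$. We also write
$\nu_*$ for the probability measure $\nu_*\,d\mu$.

\begin{ex}
If $|\phi(t)|^2=d$ for all $t$, then $\Sigma=d^{-1/3}I$ and $H^2=d$. This covers
trigonometric polynomials of a given degree and Haar spaces of a given
resolution, with $\mu$ uniform on $[0,1]$.
\end{ex}

\begin{ex}\label{hist}
For histograms with cells of masses $\mu_1,\ldots,\mu_d>0$ we have
$\Sigma=\operatorname{diag}(\mu_i^{1/3})$. Hence $p_*=\mu_i^{-1/3}$ on the
$i$th cell and $H^2=(\sum_i\mu_i^{2/3})^3$.
\end{ex}

Batch methods minimize the trace of $V(\nu)$ or a finite sample version of it
\citep{Sugiyama,FL}. For that criterion, $\nu_*$ is never worse than passive
sampling, and its largest possible loss of efficiency has order $d^{1/3}$.

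\begin{lema}\label{efficiency}
We have $\tr V(\nu_*)\le d$ and $\tr V(\nu_*)\le d^{1/3}\min_\nu\tr V(\nu)$. For
every $d$ there is a histogram model with
$\tr V(\nu_*)\ge\frac14d^{1/3}\min_\nu\tr V(\nu)$.
\end{lema}

\section{Iterative procedures: the effective sample size}\label{iter}

\subsection{Lower bounds}

Fix $x_0\in\mathcal X_B$ and put $b=B-\|x_0\|_\infty$. Define
\[
\psi=\frac{\Sigma^{1/2}\phi}{p_*},\qquad h=\Sigma^{3/2}\phi,\qquad
x_\beta=x_0+\beta^\top\psi\quad(\beta\in\R^d).
\]
The vector $\psi(t)$ has norm one wherever $\phi(t)\ne0$, so
$x_\beta\in\mathcal X_B$ for $|\beta|<b$. By \eqref{fixed}, the projection of
$x_\beta$ on $S$ is
\[
x_\beta^*=x^*+\beta^\top h .
\]
A label taken at $t$ adds $\sigma^{-2}\psi(t)\psi(t)^\top$ to the information
matrix for $\beta$. This has trace at most $\sigma^{-2}$, wherever $t$ is. The
next lemma shows that the trace of the information matrix alone bounds the
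average standard deviation of $x_\beta^*(t)$ from below.

\begin{lema}\label{key}
For every positive definite matrix $J$ and every measurable set $A$,
\[
\int_A(h^\top J^{-1}h)^{1/2}\,d\mu\ \ge\ \frac{\nu_*(A)^{3/2}\,H}{\sqrt{\tr J}} .
\]
\end{lema}

This leads to the main lower bound. Recall $a_T$ from \eqref{aT}.

\begin{thm}\label{lower}
Assume [AG], and fix $x_0\in\mathcal X_B$ and a width scheme. For Lebesgue
almost every $\beta$ with $|\beta|<b$, the following hold when the regression
function is $x_\beta$.
\begin{itemize}
\item Almost surely on the event that $x^*_\beta\in S_j$ for all $j$,
\ $\limsup_{T}N_T/a_T\ge1$.
\item If the scheme is $\delta$-valid, then
\ $\limsup_{T}N_e(T)/a_T\ge1-\delta$.
\end{itemize}
\end{thm}

Without the iterated logarithm, we have a non-asymptotic bound that has no
exceptional set and allows the scheme to know $T$.

\begin{thm}\label{finite}
Assume [AG]. Let $\delta<1/4$ and $\ell=\log(1/(4\delta))$. Suppose that a width
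scheme satisfies $P(x^*\in S_T)\ge1-\delta$ for every regression function in
$\mathcal X_B$. Then at every $x_0\in\mathcal X_B$,
\[
N_e(T)\ \ge\ \Bigl(\frac{\sigma^2H^2T^2\ell}{16}\Bigr)^{1/3}
-\frac{d\sigma^2\ell}{b_1^2},\qquad
b_1=\min\Bigl(\frac b2,\frac1{\sup_t|h(t)|}\Bigr).
\]
\end{thm}

\subsection{A procedure attaining the bound}

Identify $\xi\in\R^d$ with the function $\xi^\top\Sigma^{1/2}\phi\in S$, and let
$\xi^*$ correspond to $x^*$. A Euclidean ball of radius $\rho$ then has width
$2\rho\,p_*(t)$ at $t$. Put $g=\Sigma^{-1/2}\phi/\nu_*$ and
$G=\Gamma/\lambda_{\min}(\Sigma)$. From \eqref{fixed},
\begin{equation}\label{g}
|g|\le G,\qquad\int gg^\top d\nu_*=\Gamma I,\qquad
\xi^*=\int g\,x_0\,d\nu_* .
\end{equation}
Fix $0<\alpha<1$ and set
\[
m_k=\lceil(1+\alpha)^k\rceil,\qquad
\bar\rho_i=\sigma\sqrt{\frac{2\Gamma\log\log(i+16)}{i+1}} .
\]
We need confidence balls for $\xi^*$ whose radius is asymptotically unaffected
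by misspecification.

\begin{lema}\label{balls}
Assume [MC] and let $\delta'>0$. Consider an i.i.d.\ sequence of observations
from \eqref{model} with points drawn from $\nu_*$. There are an integer $k_0$
and statistics $\hat\xi_k\in\R^d$ and $r_k>0$, $k\ge k_0$, computed from the
first $m_k$ observations, such that for every $x_0\in\mathcal X_B$:
\begin{enumerate}
\item $P(|\hat\xi_k-\xi^*|\le r_k\text{ for all }k\ge k_0)\ge1-\delta'$;
\item $r_k/\bar\rho_{m_k}$ always lies between two positive constants;
\item $r_k/\bar\rho_{m_k}\to(1+\alpha)^{3/2}$ and
$|\hat\xi_k-\xi^*|/\bar\rho_{m_k}\to0$ in probability.
\end{enumerate}
\end{lema}

Put also $\hat\xi_{k_0-1}=0$ and $r_{k_0-1}=BG$, which bounds $|\xi^*|$ by
\eqref{g}. Let $K_k$ be the closed ball with centre $\hat\xi_k$ and radius
$(1+\alpha)r_k$. The procedure runs as follows.
\begin{enumerate}
\item Start with the hypothesis set $K_{k_0-1}$.
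\item At step $j$, let $K_{k'}$ be the current set and $\rho$ its radius.
\begin{itemize}
\item Request $y_j$ if $u_j<1\wedge2\rho\,p_*(t_j)$.
\item \emph{Store} $(t_j,y_j)$ if
$u_j<\min(2\rho,1/\|p_*\|_\infty)\,p_*(t_j)$.
\end{itemize}
\item When the number of stored observations reaches $m_k$, $k\ge k_0$, compute
$\hat\xi_k$ and $r_k$ from them.
\begin{itemize}
\item If $|\hat\xi_k-\hat\xi_{k'}|>r_k+r_{k'}$, \emph{stop}: replace the current
set by its centre forever.
\item Otherwise, adopt $K_k$ if $K_k\subset K_{k'}$, and keep $K_{k'}$ if not.
\end{itemize}
\end{enumerate}
This is an exact width scheme, and its analysis gives the following result.

\begin{thm}\label{upper}
Assume [MC]. For all $0<\delta<1$ and $\kappa>0$ there is an exact
$\delta$-valid width scheme such that, for every $x_0\in\mathcal X_B$,
\[
\limsup_{T\to\infty}N_e(T)/a_T\le1-\delta+\kappa .
\]
Moreover, with probability at least $1-\delta$,
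\[
\sup_{x\in S_T}L(x)-L(x^*)=O\bigl((T^{-1}\log\log T)^{2/3}\bigr).
\]
\end{thm}

Under [AG], Theorems \ref{lower} and \ref{upper} together give
\[
\inf_{\delta\text{-valid schemes}}\ \sup_{x_0\in\mathcal X_B}\
\limsup_{T\to\infty}\
\frac{N_e(T)}{(18\sigma^2H^2T^2\log\log T)^{1/3}}=1-\delta ,
\]
whether the infimum is over all width schemes or only over exact ones.

\begin{rem}
The factor $1-\delta$ comes from giving up at the start with probability close
to $\delta$. The procedure as listed has constant at most $(1+\alpha)^{8/3}$.
The limits are taken with $S$ and $x_0$ fixed, and we claim no uniformity in
$d$.
\end{rem}

\begin{rem}
The saving in labels does not weaken the rate guaranteed by \citet{FL}, whose
bound on the excess risk decreases no faster than $T^{-1/2}$. Their hypothesis
sets are cut out by the weighted empirical loss. Ours keep their sampling rule
but are built from a different estimator.
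\end{rem}

\begin{rem}
For arbitrary bounded subsets of a linear space, the linear growth in
\eqref{old} cannot be removed. Let the model consist of the two constants
$\pm\sigma$, with Gaussian noise, $\sigma\le1/2$ and $\delta<1/2$. Each of them
is the unique minimizer of $L$ for constant regression functions arbitrarily
close to zero. The law of the first $T$ steps is continuous in that constant for
the total variation distance. Hence at $x_0=0$ a $\delta$-valid scheme retains
both hypotheses up to time $T$ with probability at least $1-2\delta$, and
$N_e(T)\ge2(1-2\delta)\sigma T=(1-2\delta)\sqrt{2L(x^*)}\,T$.
\end{rem}

\section{Appendix}\label{apen}

Below, $c$ and $C$ are positive constants that may change from line to line and
do not depend on the indices $i,j,k,m,T$.

\begin{proof}[Proof of Lemma \ref{design}]
On the cone of positive semidefinite matrices consider
\[
F(A)=2\int(\phi^\top A\phi)^{1/2}d\mu-\tfrac12\tr A^2 .
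\]
This function is continuous, strictly concave, and tends to $-\infty$ as
$\|A\|_F\to\infty$. It therefore has a unique maximizer $\Sigma$.

Suppose that $\Sigma e=0$ for a unit vector $e$, and add $see^\top$ to $\Sigma$,
with $0<s\le1$. Since $\phi$ is bounded, the first term of $F$ increases by at
least $cs\int(e^\top\phi)^2d\mu=cs$. The second term decreases by $s^2/2$. For
small $s$ this contradicts maximality, so $\Sigma$ is positive definite.

At a positive definite $A$ the gradient of $F$ is
$\int\phi\phi^\top(\phi^\top A\phi)^{-1/2}d\mu-A$. Thus \eqref{fixed} is the
equation for a critical point, and $\Sigma$ is its only positive definite
solution.

Multiplying \eqref{fixed} by $\Sigma$ and taking traces gives
$\tr\Sigma^2=\Gamma$. Hence $V(\nu_*)=\Gamma\Sigma$ has Frobenius norm
$\Gamma^{3/2}$. For any density $\nu$, two applications of the Cauchy--Schwarz
inequality give
\[
\Gamma^{1/2}\|V(\nu)\|_F\ge\tr(\Sigma V(\nu))=\int\frac{p_*^2}{\nu}\,d\mu
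\ge\Gamma^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{efficiency}]
First, $\tr V(\nu_*)\le\sqrt d\,H\le d$. Next, by Cauchy--Schwarz,
$\min_\nu\tr V(\nu)=(\int|\phi|\,d\mu)^2$, and by \eqref{fixed},
\[
\tr\Sigma^{3/2}=\int\frac{\phi^\top\Sigma^{1/2}\phi}{|\Sigma^{1/2}\phi|}\,d\mu
\le\int|\phi|\,d\mu .
\]
Now $\tr V(\nu_*)=\tr\Sigma^2\,\tr\Sigma$, while
$\tr\Sigma^2\le(\tr\Sigma^{3/2})^{4/3}$ and
$\tr\Sigma\le d^{1/3}(\tr\Sigma^{3/2})^{2/3}$. This proves the second bound.

In Example \ref{hist} give mass $d^{-2}$ to $d-1$ cells and the remaining mass
to the last one. Then
$\tr V(\nu_*)=\sum_i\mu_i^{2/3}\sum_i\mu_i^{1/3}\ge d^{1/3}$, whereas
$(\int|\phi|\,d\mu)^2=(\sum_i\mu_i^{1/2})^2\le4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
We may work on the set where $\phi\ne0$. There $|\psi|=1$ and
$h=p_*\Sigma\psi$. Put $s=(h^\top J^{-1}h)^{1/2}$. By Cauchy--Schwarz,
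\[
1\le(\psi^\top\Sigma J^{-1}\Sigma\psi)\,(\psi^\top\Sigma^{-1}J\Sigma^{-1}\psi)
=\frac{s^2}{p_*^2}\;\psi^\top\Sigma^{-1}J\Sigma^{-1}\psi .
\]
Equation \eqref{fixed} gives $\int\psi\psi^\top p_*\,d\mu=\Sigma^2$. Therefore
\[
\int\frac{p_*^3}{s^2}\,d\mu\le\tr(\Sigma^{-1}J\Sigma^{-1}\Sigma^2)=\tr J .
\]
H\"older's inequality now yields
\[
\Gamma\nu_*(A)=\int_As^{2/3}\Bigl(\frac{p_*^3}{s^2}\Bigr)^{1/3}d\mu
\le\Bigl(\int_As\,d\mu\Bigr)^{2/3}(\tr J)^{1/3},
\]
and it remains to use $H=\Gamma^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal C$ be the event that $x_\beta^*\in S_j$ for all $j$, and put
$T_k=\lceil\exp(k\log^2k)\rceil$. Then $\log\log T_k\sim\log k$, and
$T_{k+1}/T_k$ grows faster than every power of $k$. Fix $0<\alpha<1/5$.

Draw $\beta$ from $N(0,I)$ and run the scheme with regression function
$x_\beta$. This makes sense for all $\beta\in\R^d$, since a scheme is a function
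of the data. We prove that under the joint law, almost surely on $\mathcal C$,
\begin{equation}\label{claim}
N_{T_k}\ge(1-5\alpha)\,a_{T_k}\quad
\text{for a set of integers $k$ of density one.}
\end{equation}
This suffices. By Fubini's theorem, for almost every $\beta$ statement
\eqref{claim} then holds almost surely on $\mathcal C$, simultaneously for all
rational $\alpha$. The first assertion follows at once. For the second, Fatou's
lemma gives, for such $\beta$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=3}^{K}\frac{N_e(T_k)}{a_{T_k}}
\ge(1-5\alpha)P_\beta(\mathcal C),
\]
and $P_\beta(\mathcal C)\ge1-\delta$ if the scheme is $\delta$-valid and
$|\beta|<b$.

\medskip\noindent\emph{Step 1: the posterior distribution.}
For the analysis only, add at each time $j\ge1$ an observation of $\beta$ with
independent Gaussian noise of covariance $(j^{2/3}-(j-1)^{2/3})^{-1}I$. Let
$\mathcal G_j$ be generated by these observations and by everything available
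to the scheme up to time $j$. Given the past, the sampling decisions do not
depend on $\beta$, so they contribute no factor involving $\beta$ to the
likelihood. Hence the law of $\beta$ given $\mathcal G_j$ is Gaussian with
precision matrix
\[
J_j=(1+j^{2/3})I+\sigma^{-2}\sum_{i\le j}w_i\psi(t_i)\psi(t_i)^\top .
\]
The posterior standard deviation of $x^*_\beta(t)$ is
$s_j(t)=(h(t)^\top J_j^{-1}h(t))^{1/2}$, and
\begin{equation}\label{sj}
\frac{|h(t)|}{\sqrt{\tr J_j}}\le s_j(t)\le|h(t)|\,j^{-1/3},\qquad
\tr J_j\le d(1+j^{2/3})+\frac{N_j}{\sigma^2}.
\end{equation}
The added observations force the posterior to contract. They will not affect the
constant, because $T^{2/3}=o(a_T)$.

\medskip\noindent\emph{Step 2: the hypothesis set is rarely narrow.}
Fix an integer $M\ge\alpha^{-5/2}$, and put
\[
j_{k,l}=\lfloor lT_k/M\rfloor\quad(0\le l\le M),\qquad
z_k=\sqrt{2(1-\alpha)\log k}.
\]
For $1\le l\le M$ define the events
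\[
\mathcal B_{k,l}(t)=\bigl\{N_{j_{k,l}}\le a_{T_k},\ \
W_{j_{k,l}}(t)<2z_k\,s_{j_{k,l}}(t)\bigr\}.
\]
Fix $l$ and a point $t$ with $\phi(t)\neq0$, and abbreviate $j_k=j_{k,l}$ and
$\mathcal B_k=\mathcal B_{k,l}(t)$. Let $X=x^*_\beta(t)$ and
$\hat X_k=\E(X\mid\mathcal G_{j_k})$. Let $I_k$ be the smallest closed interval
containing $\{x(t):x\in S_{j_k}\}$. It is $\mathcal G_{j_k}$-measurable and has
length $W_{j_k}(t)$. Put $e_k=k\,|h(t)|\,j_{k+1}^{-1/3}$, and
\[
\mathcal E_k=\{|X-\hat X_{k+1}|>e_k\},\qquad
\mathcal A_k=\mathcal B_k\cap\{\dist(\hat X_{k+1},I_k)>e_k\}
\in\mathcal G_{j_{k+1}} .
\]

By \eqref{sj} and Chebyshev's inequality,
$P(\mathcal E_k\mid\mathcal G_{j_k})\le k^{-2}$. On $\mathcal C$ we have
$X\in I_k$, so $\mathcal A_k\cap\mathcal C\subset\mathcal E_k$. Thus, almost
surely on $\mathcal C$, only finitely many $\mathcal A_k$ occur.

On $\mathcal B_k$ we have $\tr J_{j_k}\le Ca_{T_k}$. By \eqref{sj} and the
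growth of $T_{k+1}/T_k$, this gives $s_{j_k}(t)\ge e_k$ for all large $k$. The
$2e_k$-neighbourhood of $I_k$ then has length at most $2(z_k+2)s_{j_k}(t)$.
Among intervals of a given length, the centred one has the largest Gaussian
mass. So on $\mathcal B_k$, with $Z$ standard normal and $k$ large,
\begin{align*}
P(\mathcal A_k\mid\mathcal G_{j_k})
&\ge P\bigl(\dist(X,I_k)>2e_k\mid\mathcal G_{j_k}\bigr)-k^{-2}\\
&\ge P(|Z|>z_k+2)-k^{-2}\ \ge\ k^{-1}.
\end{align*}
The last step uses $P(|Z|>z_k+2)=k^{-1+\alpha+o(1)}$.

L\'evy's extension of the Borel--Cantelli lemma
\citep[Section 12.15]{Williams} says that, up to a null set, only finitely many
$\mathcal A_k$ occur if and only if
$\sum_kP(\mathcal A_k\mid\mathcal G_{j_k})<\infty$. Therefore
$\sum_kk^{-1}\mathbf 1_{\mathcal B_k}<\infty$ almost surely on $\mathcal C$. By
Kronecker's lemma, the indices $k$ for which $\mathcal B_k$ occurs have density
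zero.

Now integrate over $t$. By Fubini's theorem and dominated convergence, almost
surely on $\mathcal C$ the Ces\`aro means in $k$ of
$\nu_*\{t:\mathcal B_{k,l}(t)\text{ occurs}\}$ tend to zero, for each $l$. So
for a set of $k$ of density one,
\begin{equation}\label{good}
\nu_*\{t:\mathcal B_{k,l}(t)\text{ occurs}\}\le\alpha
\qquad\text{for }l=1,\ldots,M .
\end{equation}

\medskip\noindent\emph{Step 3: counting labels.}
The process $N_j-\sum_{i\le j}\int p_i\,d\mu$ is a martingale with increments
bounded by one. By the Azuma--Hoeffding inequality it is almost surely
$O(\sqrt{j\log j})=o(a_j)$.

Take a large $k$ satisfying \eqref{good}, and write $a=a_{T_k}$. In proving
\eqref{claim} we may assume $N_{T_k}\le a$. Put
\[
v_l=\alpha+N_{j_{k,l}}/a\in[\alpha,1+\alpha].
\]
For large $k$ and $l\ge1$, \eqref{sj} gives $\tr J_{j_{k,l}}\le av_l/\sigma^2$
and $2z_k\sup_ts_{j_{k,l}}(t)\le1$. Apply Lemma \ref{key} to the set of $t$ for
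which $\mathcal B_{k,l}(t)$ does not occur. We obtain
\[
\int(1\wedge W_{j_{k,l}})\,d\mu\ \ge\
\frac{2z_k(1-\alpha)^{3/2}\sigma H}{\sqrt{av_l}} .
\]
Since the hypothesis sets are nested, this is also a lower bound on
$\int p_i\,d\mu$ for every $i\le j_{k,l}$. Sum it over
$j_{k,l-1}<i\le j_{k,l}$, and use $a^{3/2}\sim\sigma HT_k\sqrt{18\log k}$. For
large $k$ this gives
\[
v_l-v_{l-1}\ \ge\ \frac{2(1-\alpha)^2}{3M\sqrt{v_l}}-o(1)\ \ge\
\frac{\theta}{\sqrt{v_l}},\qquad\theta:=\frac{2(1-\alpha)^3}{3M}.
\]
Thus $0\le v_{l-1}\le v_l(1-\theta v_l^{-3/2})$. Using
$(1-u)^{3/2}\le1-\frac32u+\frac12u^2$ for $0\le u\le1$, we find
\[
v_l^{3/2}-v_{l-1}^{3/2}\ \ge\ \tfrac32\theta-\tfrac12\theta^2\alpha^{-3/2}.
\]
Summing over $l$ gives
$v_M^{3/2}\ge(1-\alpha)^3-M^{-1}\alpha^{-3/2}\ge1-4\alpha$. Hence
$v_M\ge1-4\alpha$, which is \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Let $P_\beta$ be the law of the first $T$ steps under $x_\beta$. Put
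$N=\E_0N_T$ and
\[
J=\frac{\ell}{b_1^2}I+\sigma^{-2}\,\E_0\sum_{j\le T}w_j\psi(t_j)\psi(t_j)^\top,
\qquad s=(h^\top J^{-1}h)^{1/2}.
\]
Fix $t$ with $\phi(t)\ne0$, and take $\beta=\sqrt\ell\,J^{-1}h(t)/s(t)$. Then
$\beta^\top J\beta=\ell$, so $|\beta|\le b_1$. In particular
$x_\beta\in\mathcal X_B$, and
\[
x_\beta^*(t)-x^*(t)=\beta^\top h(t)=\sqrt\ell\,s(t)\le1 .
\]
By the chain rule for relative entropy,
\[
\mathrm{KL}(P_0,P_\beta)=\frac1{2\sigma^2}\,
\E_0\sum_{j\le T}w_j(\beta^\top\psi(t_j))^2\le\frac\ell2 .
\]
The event $\mathcal F=\{x_\beta^*\notin S_T\}$ has
$P_\beta(\mathcal F)\le\delta$. The data processing inequality gives
$P_0(\mathcal F)\log(1/\delta)-\log2\le\ell/2$, that is,
$P_0(\mathcal F)\le1/2$. So under $P_0$ the set $S_T$ contains both $x^*$ and
$x_\beta^*$ with probability at least $1/4$. Consequently
$\E_0(1\wedge W_T(t))\ge\sqrt\ell\,s(t)/4$.

By nestedness and Lemma \ref{key},
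\[
N\ge T\int\E_0(1\wedge W_T)\,d\mu\ge
\frac{T\sqrt\ell\,\sigma H}{4\sqrt{N+d\sigma^2\ell/b_1^2}} .
\]
Hence $(N+d\sigma^2\ell/b_1^2)^3\ge\sigma^2H^2T^2\ell/16$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{balls}]
In this proof $(t_i,y_i)$ denotes the i.i.d.\ sequence and $\|\cdot\|$ is the
norm of $L^2(\nu_*)$. Split the first $m_k$ observations into two blocks of size
$n_k=\lfloor\sqrt{m_k}\rfloor$ and a third of size $m_k'=m_k-2n_k$.

The first block estimates $x_0$. Fix an orthonormal basis of $L^2(\nu_*)$.
Estimate the first $\lfloor\sqrt{n_k}\rfloor$ coefficients of $x_0$, or all of
them if there are fewer, by sample means. Each estimate has variance at most
$(\sigma^2+B^2)/n_k$. Let $f_k$ be the resulting series, clipped to $[-B,B]$.
Then $\E\|f_k-x_0\|^2\to0$, and $\|f_k-x_0\|^2\le4B^2$.

The second block bounds the error of $f_k$. Let $D_k$ be the number
\[
\frac1{n_k}\sum_{i=n_k+1}^{2n_k}(y_i-f_k(t_i))^2-\sigma^2+n_k^{-1/4},
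\]
clipped to $[0,4B^2]$. By [MC] and Chebyshev's inequality,
$P(D_k<\|f_k-x_0\|^2)\le Cn_k^{-1/2}$ uniformly over $\mathcal X_B$. For each
$x_0$ we also have $D_k\to0$ in probability.

The third block gives
\[
\hat\xi_k=\int gf_k\,d\nu_*
+\frac1{m_k'}\sum_{i=2n_k+1}^{m_k}g(t_i)\,(y_i-f_k(t_i)).
\]
Condition on the first two blocks. By \eqref{g}, $\hat\xi_k$ has mean $\xi^*$.
For a unit vector $e$, the variable $U=e^\top g(t_i)(y_i-f_k(t_i))$ satisfies
\[
\E U^2\le v:=\sigma^2\Gamma+G^2\|f_k-x_0\|^2,\qquad
\E|U|^r\le\frac{r!}2\bigl(G(\sigma+2B)\bigr)^r\le\frac{r!}2\,v\,c_0^{r-2}
\]
for all integers $r\ge3$. Here $c_0$ depends only on $G,\sigma,B,\Gamma$,
because $v\ge\sigma^2\Gamma$. Under these moment bounds, Bernstein's inequality
\citep[Theorem 2.10]{BLM} states that for every $\lambda>0$,
\[
P\Bigl(e^\top(\hat\xi_k-\xi^*)>\sqrt{2v\lambda/m_k'}+c_0\lambda/m_k'\Bigr)
\le\exp(-\lambda).
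\]

Choose a finite set $\mathcal N$ of unit vectors such that
$|z|\le(1+\alpha)\max_{e\in\mathcal N}e^\top z$ for all $z\in\R^d$. Put
$\lambda_k=(1+\alpha)\log k$ and
\[
r_k=(1+\alpha)\left(\sqrt{\frac{2(\sigma^2\Gamma+G^2D_k)\lambda_k}{m_k'}}
+\frac{c_0\lambda_k}{m_k'}\right).
\]
Then $P(|\hat\xi_k-\xi^*|>r_k)\le|\mathcal N|k^{-1-\alpha}+Cn_k^{-1/2}$. This
bound is summable and uniform over $\mathcal X_B$, so the first assertion holds
for $k_0$ large. The assertions about $r_k$ follow from $0\le D_k\le4B^2$, from
$D_k\to0$ in probability, and from $\log\log m_k\sim\log k$. Finally,
$\E|\hat\xi_k-\xi^*|^2\le C/m_k=o(\bar\rho_{m_k}^{\,2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We first study the listed procedure, with $0<\delta'<\delta$. Let $\rho_i$ be
the radius in force after $i$ observations have been stored, with $\rho_i=0$
once the procedure has stopped. With this radius, each step stores an
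observation with probability
\[
\pi_i=\Gamma\min(2\rho_i,1/\|p_*\|_\infty),
\]
and a stored point has law $\nu_*$ whatever the past. We may therefore generate
the stored observations in advance, as an infinite i.i.d.\ sequence. This
sequence determines all the $\hat\xi_k$, $r_k$ and $\rho_i$. Given the sequence,
the waiting times between storages are independent and geometric with parameters
$\pi_i$ (infinite if $\pi_i=0$).

\medskip\noindent\emph{Step 1: validity.}
On the event in the first part of Lemma \ref{balls}, the procedure never stops
and every $K_k$ contains $\xi^*$. It is therefore $\delta'$-valid.

\medskip\noindent\emph{Step 2: the radii.}
Suppose the procedure has not stopped by the end of checkpoint $k$, and that
$K_{k'}$ was current just before it. The ball $K_k$ is adopted exactly when
\begin{equation}\label{adopt}
|\hat\xi_k-\hat\xi_{k'}|\le(1+\alpha)(r_{k'}-r_k).
\end{equation}
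Since $|\hat\xi_k-\hat\xi_{k'}|\le r_k+r_{k'}$, this holds whenever
$r_k\le\alpha r_{k'}/3$. By the second part of Lemma \ref{balls} and the
geometric decay of $\bar\rho_{m_k}$, there is a constant $k_1$ such that the
latter inequality is automatic if $k-k'\ge k_1$. For each of the finitely many
remaining values of $k-k'$, the third part of the lemma shows that \eqref{adopt}
holds with probability tending to one.

So, unless the procedure has stopped, the ball in force after checkpoint $k$
always has index greater than $k-k_1$. Also, the probability that the procedure
has not stopped and this ball is not $K_k$ tends to zero. For
$m_k\le i<m_{k+1}$ we have
$\bar\rho_{m_k}/\bar\rho_i\le(1+\alpha)^{1/2}+o(1)$. With $A=(1+\alpha)^4$ we
conclude that
\begin{equation}\label{radii}
\rho_i\le C\bar\rho_i\ \text{ always},\qquad
P(\rho_i>A\bar\rho_i)\to0,\qquad
\rho_i\ge c\bar\rho_i\ \text{ unless stopped}.
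\end{equation}

\medskip\noindent\emph{Step 3: the number of labels.}
Let $M_T$ be the number of observations stored by time $T$, and let $\tau_m$ be
the time of the $m$th storage. A label can be requested without being stored
only while $2\rho_i\|p_*\|_\infty>1$. By \eqref{radii} this concerns a bounded
number of indices $i$, and for them $\pi_i=\Gamma/\|p_*\|_\infty$. Hence
$N_e(T)\le\E M_T+C$.

Let $Z_i$ be independent geometric variables with parameters
$1\wedge2\Gamma A\bar\rho_i$, independent of the stored sequence. By the
quantile coupling we can arrange that
\[
\tau_m\ge\sum_{i<m}Z_i\mathbf 1\{\rho_i\le A\bar\rho_i\}.
\]
Since $\Gamma^{3/2}=H$,
\[
\sum_{i<m}\E Z_i\sim\bar\tau_m:=
\frac{m^{3/2}}{A\sqrt{18\sigma^2H^2\log\log m}},\qquad
\sum_{i<m}\operatorname{Var}Z_i=O(m^2)=o(\bar\tau_m^2).
\]
By \eqref{radii},
$\E\sum_{i<m}Z_i\mathbf 1\{\rho_i>A\bar\rho_i\}=o(\bar\tau_m)$. The inequalities
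of Chebyshev and Markov give $P(\tau_m\le\gamma\bar\tau_m)\to0$ for every
$\gamma<1$. For $m=\lceil\lambda a_T\rceil$ we have
$\bar\tau_m\sim\lambda^{3/2}T/A$. Therefore
\[
P(M_T\ge\lambda a_T)\to0\qquad\text{for every }\lambda>A^{2/3}.
\]

To pass to expectations, use the first bound in \eqref{radii} and $M_j\le j$.
For $j<T$,
\[
\E\bigl(M_{j+1}^{3/2}-M_j^{3/2}\bigr)
\le\tfrac32\,\E\bigl(\pi_{M_j}\sqrt{M_j+1}\bigr)\le C\sqrt{\log\log(T+16)} .
\]
Thus $\E(M_T/a_T)^{3/2}$ is bounded, and $M_T/a_T$ is uniformly integrable. It
follows that
\[
\limsup_{T\to\infty}N_e(T)/a_T\le A^{2/3}=(1+\alpha)^{8/3}.
\]

\medskip\noindent\emph{Step 4: the excess risk.}
On the event of Step 1, \eqref{radii} gives $\pi_i\ge c\bar\rho_i$ for all $i$.
The waiting times are then dominated by independent geometric variables with
parameters $c\bar\rho_i$. Their variances are $O(i)$, and
$\sum_i i/\bar\tau_i^2<\infty$. By Kolmogorov's strong law,
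$\tau_m=O(\bar\tau_m)$ almost surely on this event, so $M_T\ge ca_T$ for large
$T$. Since $x^*\in S_T$,
\[
\sup_{x\in S_T}L(x)-L(x^*)\le4\lambda_{\max}(\Sigma)\,\rho_{M_T}^2
=O\Bigl(\frac{\log\log T}{a_T}\Bigr)
=O\bigl((T^{-1}\log\log T)^{2/3}\bigr).
\]

Finally, with probability $\delta-\delta'$ take $S_j=\{0\}$ for all $j$ and
request nothing, and otherwise run the procedure. The resulting scheme is exact.
The conclusions of Steps 1 and 4 hold with probability at least
$(1-\delta+\delta')(1-\delta')\ge1-\delta$, and
\[
\limsup_{T\to\infty}N_e(T)/a_T\le(1-\delta+\delta')(1+\alpha)^{8/3}.
\]
Choosing $\alpha$ and $\delta'$ small enough completes the proof.
\end{proof}

\end{document}
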